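# Exact Consistency Conditions for Maximum Entropy Deconvolution with Blurs of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Noll's maximum entropy method for restoring a periodic image from $N^2$ blurred and noisy samples. Suppose that the blur has polynomial order $a>1$, the noise is i.i.d. sub-Gaussian, and the smoothing kernels are regular. For wide kernels, suppose also that the tolerance is asymptotically at least the noise level. We prove that, almost surely, the restorations converge in $L^1$ to a nonconstant maximum entropy solution if and only if the energy of the smoothed noise exceeds the squared radius of the constraint by at most $o(N^{2/(a+1)})$ and falls short of it by at most $o(N^2)$. The image need only have finite entropy. For Gaussian noise this determines exactly how much smoothing makes the classical tolerance consistent in probability. Under a source condition and with a suitable kernel width, we also obtain rates for that tolerance.

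**Key words:** Image restoration, maximum entropy method, discrepancy principle, strong consistency, rates of convergence.

## 1 Motivation

The maximum entropy method selects the least informative image among those which fit the data within a given tolerance. A large tolerance flattens the picture, while a small one forces the restoration to reproduce noise. Our purpose is to determine which tolerances lead to the true image.

We use the model of Noll [12], with all convolutions read cyclically. Let $\Omega=\mathbb R^2/\mathbb Z^2$, $h=1/N$ and $x_i=hi$ for $i\in\mathbb Z_N^2$. An *image* is an element of
$$\mathcal U=\Big\{u\ge0:\ \int_\Omega u=1,\ \ \mathcal I(u):=\int_\Omega u\log u<\infty\Big\}.$$
Given a bounded real point-spread function $q$ and the true image $\bar u$, we observe
$$v_h=Q_h\bar u+e,\qquad (Q_hu)_i=(q*u)(x_i),$$
where $e$ is white noise with mean zero and variance $\sigma^2>0$. The data are smoothed by an operator $Kv=k_h*v$ whose weights $k_i\ge0$ have sum 1. Its smoothing factor and width are
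$$\rho_h=\Big(\sum_ik_i^2\Big)^{1/2},\qquad\theta_h=\sum_ik_i|i|,$$
with $|i|$ the distance to 0 in $\mathbb Z_N^2$. We write $|\cdot|$ for the Euclidean norm of an array and $\|\cdot\|_p$ for norms of functions. The restoration $u_h$ solves one of the programs
$$(P_2)\qquad\text{minimize }\mathcal I(u)\text{ over }\mathcal U\text{ subject to }|Q_hu-Kv_h|\le N\epsilon_h,$$
$$(P_2')\qquad\text{minimize }\mathcal I(u)\text{ over }\mathcal U\text{ subject to }|KQ_hu-Kv_h|\le N\epsilon_h.$$
They appear in Sections 5 and 1 of [12], respectively. Without smoothing, both reduce to the classical program, called $(P_1)$.

Put $q^+(x)=q(-x)$. The main result of [12], Theorem 5.1, says that the solution of $(P_2)$ converges almost surely in $L^1$ if $\bar u>0$, $\log\bar u\in H^3$, $\log\bar u=q^+*w$ for some $w\in L^2$, and
$$\sum_N\rho_h^2/\epsilon_h^2<\infty,\qquad h\theta_h/\epsilon_h\to0,\qquad\epsilon_h\to0.\tag{1.1}$$
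These hypotheses exclude images with edges or black regions, and they exclude $(P_1)$. They also exclude the *classical tolerance* $\epsilon_h=\sigma\rho_h$ suggested by the law of large numbers. Remark 2 of [12] suggests that this tolerance should be enlarged by an unbounded factor.

We show that consistency is decided by the *excess*
$$\Delta_h=|Ke|^2-N^2\epsilon_h^2.\tag{1.2}$$
Let the blur have order $a>1$ (Definition 3.3), and let the noise and the kernels satisfy assumption (S) of Section 4. For wide kernels, require also $\liminf\epsilon_h/(\sigma\rho_h)\ge1$. Theorem 5.1 states that, almost surely, convergence to a nonconstant maximum entropy solution holds if and only if the positive and negative parts of the excess satisfy
$$\Delta_h^+=o(N^{2/(a+1)}),\qquad\Delta_h^-=o(N^2).$$
No smoothness, strict positivity or source condition is imposed on the image.

For example, take Gaussian noise and a square window of side at most $N/\log^3N$. Then the classical tolerance is consistent in probability exactly when the side grows faster than $N^{(a-1)/(a+1)}$. Section 6 gives rates for this tolerance under a source condition. Separately, Corollary 3.2 extends Noll's theorem to all images of finite entropy, for every bounded blur and under his noise model.

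For deterministic noise, convergence of entropy methods goes back to Borwein and Lewis [4], Amato and Hughes [1] and Eggermont [6]. See [8] for the general residual method and [14] for higher order rates. For white noise, Burger, Helin and Kekkonen [5] estimate the error of convex regularization with a priori parameters. Frick, Marnitz and Munk [7] prove almost sure consistency of constrained estimators with convex penalties. The consistency proofs in [7, 8, 12] use the feasibility of the true image. With the classical tolerance this fails with a probability that does not tend to zero, and that is the case we have to treat.

Sharper results are known for linear spectral methods. Lukas [11] studied the variability of the discrepancy principle. Blanchard, Hoffmann and Reiß [2] proved oracle inequalities for a threshold equal to the expected noise energy. Smoothed residuals and averaged data are treated in [3, 15, 9]. The closest results are [2, 15], and our exponent can be guessed from their remainder terms. Their proofs work coordinatewise in a singular basis. Here positivity restricts where noise can be fitted, and a restoration might fit noise by narrow peaks that are invisible in $L^1$. Theorem 4.2 is the tool for both difficulties.

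## 2 Duality

We collect some standard facts; see [4]. The functional $\mathcal I$ is strictly convex and nonnegative on $\mathcal U$, and vanishes only at $u=1$. Its sublevel sets are uniformly integrable and weakly compact in $L^1$. Hence a feasible program has a unique solution $u_h$. If the program is infeasible, we count the $L^1$-error as 2.

Likewise, exactly one image minimizes $\mathcal I$ subject to $q*u=q*\bar u$. The data cannot distinguish it from $\bar u$, so **we assume throughout that $\bar u$ is this maximum entropy solution**. This is automatic if the blur is injective. It is also automatic under Noll's source condition, for then $q*u=q*\bar u$ implies $\mathcal I(u)-\mathcal I(\bar u)=\mathrm{KL}(u,\bar u)$. Here $\mathrm{KL}(u,w)=\int u\log(u/w)$.

We use Pinsker's inequality $\|u-w\|_1^2\le2\,\mathrm{KL}(u,w)$ and, for bounded $\zeta$, the Fenchel inequality for the entropy,
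$$\langle\zeta,u\rangle\le\mathrm{KL}(u,w)+\log\int we^\zeta.\tag{2.1}$$
Applying it to $\pm\zeta$ and using $\log t\le t-1$ gives
$$|\langle\zeta,u-w\rangle|\le\mathrm{KL}(u,w)+\int w\zeta^2e^{|\zeta|}.\tag{2.2}$$
Suppose that $u\in\mathcal U$ satisfies $b\le u\le1/b$ on a set $G$, and that $|\varphi|\le1_G$ and $\int\varphi=0$. By the mean value theorem,
$$u+\delta\varphi\in\mathcal U,\qquad\mathcal I(u+\delta\varphi)\le\mathcal I(u)+C_b\delta\qquad(0\le\delta\le b/2).\tag{2.3}$$

The two programs can be treated together. Let $K$ act on functions by $Ku=\sum_ik_iu(\cdot-x_i)$, so that $KQ_h=Q_hK$. Put $y=Ke$ and $A=BQ_h$, where
$$B=\mathrm{Id},\ \ \tilde u_h=K\bar u\quad\text{for }(P_2),\qquad\qquad B=K,\ \ \tilde u_h=\bar u\quad\text{for }(P_2').$$
With $f=u-\tilde u_h$, the constraint reads $|Af-y|\le N\epsilon_h$, or equivalently
$$|Af|^2+\Delta_h\le2\langle y,Af\rangle.\tag{2.4}$$
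Convexity gives $\mathcal I(\tilde u_h)\le\mathcal I(\bar u)$. If $h\theta_h\to0$, then $\tilde u_h\to\bar u$ in $L^1$.

Below, $c$ and $C$ denote positive constants independent of $N$ and of the scale $J$.

## 3 Deterministic Estimates

The first lemma is a version of the compactness argument of [4].

**Lemma 3.1** *Let $h\theta_h\to0$. Suppose that, along a sequence $N\to\infty$, the images $w_h$ satisfy $\limsup\mathcal I(w_h)\le\mathcal I(\bar u)$ and $|A(w_h-\tilde u_h)|=o(N)$. Then $\|w_h-\bar u\|_1\to0$ and $\mathcal I(w_h)\to\mathcal I(\bar u)$.*

**Proof.** Consider a subsequence converging weakly to some $w$. For every $L$,
$$|(q*w_h)(x+z)-(q*w_h)(x)|\le L\|q(\cdot+z)-q\|_1+2\|q\|_\infty\int_{\{w_h>L\}}w_h.$$
Hence the functions $q*w_h$ are equicontinuous. It follows that $q*w_h$ and $K(q*w_h)$ converge uniformly to $q*w$, and so
$$N^{-1}|A(w_h-\tilde u_h)|\to\|q*(w-\bar u)\|_2.$$
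Thus $q*w=q*\bar u$. Since $\mathcal I(w)\le\liminf\mathcal I(w_h)\le\mathcal I(\bar u)$, we have $w=\bar u$. The whole sequence therefore converges weakly to $\bar u$, and $\mathcal I(w_h)\to\mathcal I(\bar u)$.

For $m_h=(w_h+\bar u)/2$, Pinsker's inequality gives
$$\tfrac14\|w_h-\bar u\|_1^2\le\mathrm{KL}(w_h,m_h)+\mathrm{KL}(\bar u,m_h)=\mathcal I(w_h)+\mathcal I(\bar u)-2\mathcal I(m_h).$$
The right side tends to zero by weak lower semicontinuity. □

**Corollary 3.2** *Let $q$ be bounded and the $e_i$ uncorrelated. If $\sum_N\rho_h^2/\epsilon_h^2<\infty$, $h\theta_h\to0$ and $\epsilon_h\to0$, then $\|u_h-\bar u\|_1\to0$ almost surely, for both programs.*

**Proof.** We have $E|y|^2=\sigma^2N^2\rho_h^2$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Delta_h\le0$ eventually. Then $\tilde u_h$ is feasible, so $\mathcal I(u_h)\le\mathcal I(\bar u)$ and $|A(u_h-\tilde u_h)|\le2N\epsilon_h$. Apply Lemma 3.1. □

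This contains Noll's theorem. To treat a positive excess we need information on the blur. For integers $1\le J<N/2$ put
$$\gamma_J=NJ^{1-a},\qquad q_J(x)=\sum_{|j|\le J}\hat q(j)e^{2\pi\mathrm i\,j\cdot x}.$$
For a function $g$, let $g[x]$ denote the array $(g(x_i-x))_i$.

**Definition 3.3** *The blur $q$ has order $a>1$ if:*

- **(Q1)** $|\hat q(j)|\le C(1+|j|)^{-a}$ *for all* $j\in\mathbb Z^2$;
- **(Q2)** $\sum_{|j|>t}|\hat q(j)|^2\ge ct^{2-2a}$ *for all* $t\ge1$;
- **(Q3)** $|(q-q_J)[x]|\le C\gamma_J$ *for all $x$ and $1\le J<N/2$, and the set $\{q[x]:x\in\Omega\}$ contains an $N^{-a}$-net with at most $N^C$ elements.*

The Fourier coefficients of $q$ are allowed to vanish. Condition (Q3) controls the effect of sampling.

**Remark 1.** For continuous $q$ and $a>2$, (Q1) implies (Q3). Indeed, the discrete Fourier coefficient of $(q-q_J)[x]$ at $j\in(-N/2,N/2]^2$ is at most $C|j|^{-a}1_{\{|j|>J\}}+CN^{-a}$ in modulus, and Parseval's identity gives the bound. The net exists because $q$ is Hölder continuous.

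**Remark 2.** Let $q$ be the normalized indicator of a disc, an annulus or a rectangle of diameter less than 1. Then (Q3) holds with $a=3/2$. To see this, note that $\|q(\cdot+z)-q\|_2^2\asymp|z|$ for small $z$, whence $\|q-q_J\|_2^2\le C/J$. So the $h$-periodic function $x\mapsto|(q-q_J)[x]|$ has mean square at most $CN^2/J$. Its oscillation on a grid cell is $O(\sqrt N)$, because only $O(N)$ entries of $q[x]$ change there, and
$$|q_J[x]-q_J[x']|\le N\|q(\cdot+x-x')-q\|_2.$$
Finally, $q[x]$ takes only $O(N^4)$ values.

The disc and the annulus, that is, the pillbox and ring masks, have order $3/2$. For them (Q1) is the classical Bessel function estimate. Condition (Q2) follows from
$$c|z|\le\|q(\cdot+z)-q\|_2^2\le Ct|z|^2+4\sum_{|j|>t}|\hat q(j)|^2,$$
with $|z|$ a small multiple of $1/t$.

For an array $z$ put $\hat z(j)=N^{-2}\sum_iz_ie^{-2\pi\mathrm i\,j\cdot x_i}$, $j\in(-N/2,N/2]^2$, so that $|z|^2=N^2\sum|\hat z(j)|^2$. Let $\Pi_J$ be the projection onto the frequencies $|j|\le J$. The operator $K$ is a Fourier multiplier $\kappa$ with $|\kappa|\le1$.

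Divide $\Omega$ into $J^2$ squares $T$ of side $1/J$, and put $\ell=\lceil a\rceil$. Let $V_J$ be the space of $L^2$-functions which are orthogonal, on every square, to all polynomials of degree less than $\ell$.

**Lemma 3.4** *Assume (Q1). Then*
$$|(1-\Pi_J)Q_hf|\le C\frac{\gamma_J}{J}\|f\|_2\quad(f\in L^2),\qquad|Af|\le C\frac{\gamma_J}{J}\|f\|_2\quad(f\in V_J).$$

**Proof.** The coefficient of $Q_hf$ at $j$ is $\sum_{l\in\mathbb Z^2}(\hat q\hat f)(j+Nl)$. By Cauchy–Schwarz and (Q1),
$$\widehat{Q_hf}(j)=\hat q(j)\hat f(j)+R_j,\qquad\sum_j|R_j|^2\le CN^{-2a}\|f\|_2^2.\tag{3.1}$$
This gives the first estimate, and also $|Af|\le CN(\|f\|_{H^{-a}}+N^{-a}\|f\|_2)$. For $f\in V_J$, the Bramble–Hilbert lemma and duality give $\|f\|_{H^{-\ell}}\le CJ^{-\ell}\|f\|_2$. Interpolation with $L^2$ gives $\|f\|_{H^{-a}}\le CJ^{-a}\|f\|_2$. □

Put $M_h=N\rho_h\le N$, and suppose $\rho_h\theta_h=O(1)$. Then $|1-\kappa(j)|\le2\pi|j|h\theta_h\le C|j|/M_h$. Hence, for some $c_0\in(0,1/4]$,
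$$|\kappa(j)|\ge\tfrac12\qquad(|j|\le c_0M_h).\tag{3.2}$$

**Lemma 3.5** *Assume (Q1), (Q2) and $\rho_h\theta_h=O(1)$, and let $c_0$ be small enough. For all large $J\le c_0M_h$, each square $T$ carries a function $\psi_T\in V_J$ with $|\psi_T|\le1_T$ and the following properties.*

*(a) $|K^*A\psi_T|\ge c\gamma_J/J^2$.*

*(b) For every measurable $G$ there is $\psi_T^G\in V_J$ with $|\psi_T^G|\le2\cdot1_{T\cap G}$ and $\|\psi_T-\psi_T^G\|_2^2\le C\operatorname{meas}(T\setminus G)$.*

**Proof.** Take a smooth nonzero function $\psi_0\ge0$ supported within distance $1/8$ of the centre of the unit square. Let $\psi$ be the multiple of $(\partial_1^2+\partial_2^2)^\ell\psi_0$ with supremum norm 1. Its moments of degree less than $\ell$ vanish. Moreover $\hat\psi(\xi)\ne0$ for $0<|\xi|\le1$, because $|\hat\psi_0(\xi)|\ge\cos(\pi/4)\int\psi_0$ there. Let $\psi_T$ be the copy of $\psi$ on $T$ obtained by dilation and translation, so that $|\hat\psi_T(j)|=J^{-2}|\hat\psi(j/J)|$.

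By (Q1) and (Q2), there is $\beta\in(0,1)$ with $\sum_{\beta J<|j|\le J}|\hat q(j)|^2\ge J^{2-2a}$ for large $J$. Now (3.1) and (3.2) give
$$|K^*A\psi_T|\ge\frac N4\big(cJ^{-a-1}-CN^{-a}J^{-1}\big).$$
As $J\le c_0N$, this proves (a) for small $c_0$.

For (b), let $\mu=\operatorname{meas}(T\setminus G)/\operatorname{meas}(T)$. Polynomials $P$ of degree less than $\ell$ satisfy $\sup_TP^2\le CJ^2\int_TP^2$. Hence there is $\mu_0>0$ such that $\mu\le\mu_0$ implies $\sup_TP^2\le CJ^2\int_{T\cap G}P^2$.

If $\mu>\mu_0$, take $\psi_T^G=0$. Otherwise let $P$ be the orthogonal projection of $\psi_T$ onto these polynomials in $L^2(T\cap G)$. Then
$$\int_{T\cap G}P^2=\int_{T\cap G}\psi_TP=-\int_{T\setminus G}\psi_TP\le\mu J^{-2}\sup_T|P|,$$
so $\sup_T|P|\le C\mu$. For small $\mu_0$, the function $\psi_T^G=(\psi_T-P)1_{T\cap G}$ has the required properties. □

## 4 Fitting Theorem

We now determine how much noise an image can reproduce. From here on we assume:

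**(S)** *The $e_i$ are independent, with a common sub-Gaussian law not depending on $N$. The kernels satisfy $\rho_h\theta_h=O(1)$ and $M_h\ge\log^3N$ for large $N$.*

The kernel conditions admit $K=\mathrm{Id}$ and all centred square windows of side at most $N/\log^3N$. They imply $h\theta_h\to0$. Nothing is assumed about the dependence between noise arrays for different $N$.

Call a statement *likely* if it fails with probability $O(N^{-2})$. Almost surely, a likely statement holds for all large $N$. We use two concentration results.

The Hanson–Wright inequality [13] states that, for every matrix $W$,
$$P\{|\langle e,We\rangle-\sigma^2\operatorname{tr}W|>t\}\le2\exp\big(-c\min\{t^2/\|W\|_{HS}^2,\ t/\|W\|\}\big).$$

Talagrand's inequality [10, Ch. 4] concerns a convex 1-Lipschitz function of independent variables in $[-b,b]$. It states that the function deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/b^2}$. Clipping the $e_i$ at $C\sqrt{\log N}$, we obtain for convex $L$-Lipschitz $F$
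$$P\{|F(e)-EF(e)|>CL\log N\}=O(N^{-10}).\tag{4.1}$$

We split the noise into a part measured in the data norm and a part measured against the image, as is usual in variational regularization (cf. [5]):
$$\langle y,Af\rangle=\langle\Pi_Jy,Af\rangle+\gamma_J\langle g_J,f\rangle,\qquad g_J=\gamma_J^{-1}A^*(1-\Pi_J)y.\tag{4.2}$$

**Lemma 4.1** *Assume (S) and (Q3). The following statements are likely, simultaneously for $\log^2N\le J<N/2$.*

*(a) $|e|\le CN$, $\ \big||y|^2-\sigma^2M_h^2\big|\le CM_h\sqrt{\log N}$, and $|\Pi_Jy|\le CJ$.*

*(b) $\|g_J\|_\infty\le C\sqrt{\log N}$.*

*If (Q1) also holds, the same is true of the following.*

*(c) $\|g_J\|_2\le C$.*

*(d) For any fixed $\lambda>0$: $\int e^{\lambda|g_J|}\le C_\lambda$ whenever $J\ge N^{1/(2a+2)}$.*

**Proof.** We bound the failure probability for each $J$ by $O(N^{-10})$ and then sum over $J$. For (a), apply Hanson–Wright to $\mathrm{Id}$, $K^*K$ and $\Pi_J$. Here $\|K^*K\|_{HS}^2\le\operatorname{tr}K^*K=M_h^2$ and $|\Pi_Jy|\le|\Pi_Je|$.

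Since $q_J[x]$ lies in the range of $\Pi_J$,
$$g_J(x)=\gamma_J^{-1}\langle e,K^*B(1-\Pi_J)q[x]\rangle=\gamma_J^{-1}\langle e,K^*B(1-\Pi_J)(q-q_J)[x]\rangle.$$
By (Q3), these variables are uniformly sub-Gaussian. A union bound gives (b) on the net. Passing to an arbitrary $x$ costs at most $|e|N^{-a}/\gamma_J\le C$.

By Lemma 3.4, the linear map $e\mapsto g_J\in L^2$ has norm at most $C/J$. Since $E\|g_J\|_2\le C$, (4.1) gives (c).

For (d), let $\chi(t)=e^{\lambda|t|}$ for $|t|\le C\sqrt{\log N}$, with $C$ as in (b), and continue $\chi$ by its tangents. Then $F(e)=\int\chi(g_J)$ is convex and $EF\le C_\lambda$. Its Lipschitz constant is $N^{o(1)}/J=o(1/\log N)$. Apply (4.1), and note that $F=\int e^{\lambda|g_J|}$ on the event (b). □

Put
$$D_h=N^{2/(a+1)}.$$
For $J=\lceil\sqrt{D_h}\rceil$ we have $\gamma_J\le D_h$. Insert (a) and (b) into (2.4) and (4.2), and use $\|u-\tilde u_h\|_1\le2$. Under (S) and (Q3), it is thus likely that every feasible $u$ satisfies
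$$\tfrac12|A(u-\tilde u_h)|^2+\Delta_h\le CD_h\sqrt{\log N}.\tag{4.3}$$

The next result works in the opposite direction. It is uniform in the set $G$, which will later depend on the restoration itself.

**Theorem 4.2** *Assume (S), let $q$ have order $a$, and fix $E\subset\Omega$ of positive measure. There are $\alpha,c_1,C_1>0$ such that the following is likely. For every $J$ with $\log^2N\le J\le c_0M_h$ and every measurable $G$ with $\operatorname{meas}(E\setminus G)\le\alpha$, there is a function $\varphi$ with*
$$|\varphi|\le1_G,\qquad\int\varphi=0,\qquad|A\varphi|\le C_1\gamma_J/J,\qquad\langle y,A\varphi\rangle\ge c_1\gamma_J.\tag{4.4}$$

**Proof.** Let $\mathcal T$ consist of the squares at least half of whose area belongs to $E$, and let $E_J$ be their union. The averages of $1_E$ over the squares converge to $1_E$ in $L^1$. Hence the symmetric difference of $E_J$ and $E$ has measure $o(1)$ as $J\to\infty$. In particular, $\#\mathcal T\ge cJ^2$.

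Consider the convex function of the noise
$$Z=\sum_{T\in\mathcal T}|\langle e,K^*A\psi_T\rangle|.$$
For any array $z$, the variable $\langle e,z\rangle$ has variance $\sigma^2|z|^2$ and fourth moment at most $C|z|^4$. By Hölder's inequality, its first absolute moment is at least $c|z|$. So the mean of $Z$ is at least $c\gamma_J$, by Lemma 3.5(a). By Lemma 3.4, the Lipschitz constant of $Z$ is at most
$$\max_\pm\Big|A\sum_T\pm\psi_T\Big|\le C\gamma_J/J.$$
By (4.1), it is likely that $Z\ge c_2\gamma_J$ for all the stated $J$, with some $c_2>0$. We work on this event and those of Lemma 4.1(a),(c). None of them involves $G$.

Let $\omega_T$ be the sign of $\langle y,A\psi_T\rangle$, and set
$$f_0=\sum_{T\in\mathcal T}\omega_T\psi_T,\qquad f_1=\sum_{T\in\mathcal T}\omega_T\psi_T^G.$$
Both functions belong to $V_J$, and
$$\langle y,Af_0\rangle=Z,\qquad\|f_0-f_1\|_2^2\le C\operatorname{meas}(E_J\setminus G)\le C(\alpha+o(1)).$$
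By (4.2) and Lemmas 3.4 and 4.1, every $f\in V_J$ satisfies $|\langle y,Af\rangle|\le C\gamma_J\|f\|_2$. For small $\alpha$ and large $N$, it follows that $\langle y,Af_1\rangle\ge c_2\gamma_J/2$. Take $\varphi=f_1/2$. The bound on $|A\varphi|$ follows from Lemma 3.4. □

We record a consequence of (4.4):
$$\text{if }\Delta_h^+\le(c_1J/C_1)^2\text{ and }\delta=\frac{\Delta_h^+}{c_1\gamma_J},\text{ then }f=\delta\varphi\text{ satisfies (2.4).}\tag{4.5}$$
Indeed, in this case $|Af|^2\le\Delta_h^+\le\langle y,Af\rangle$.

## 5 Stochastic Convergence

We can now prove the main result. It applies to both $(P_2)$ and $(P_2')$, and hence to $(P_1)$.

**Theorem 5.1** *Let $q$ have order $a>1$, assume (S), and let the maximum entropy solution $\bar u\in\mathcal U$ be nonconstant. Suppose that*
$$M_h^2\ge D_h\log N\ \text{ for all large }N,\qquad\text{or}\qquad\liminf\frac{\epsilon_h}{\sigma\rho_h}\ge1.\tag{5.1}$$
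*Then, with probability one, the following are equivalent along every sequence $N\to\infty$:*

*(i) The program is eventually feasible, and $\|u_h-\bar u\|_1\to0$.*

*(ii) Statement (i) holds, and $\mathcal I(u_h)\to\mathcal I(\bar u)$.*

*(iii) $\Delta_h^+=o(N^{2/(a+1)})$ and $\Delta_h^-=o(N^2)$.*

**Proof.** Choose $b\in(0,1/2)$ such that $E=\{2b\le\bar u\le1/(2b)\}$ has positive measure. If $w_h\to\bar u$ in $L^1$, then
$$\operatorname{meas}\big(E\setminus\{b\le w_h\le1/b\}\big)\to0.\tag{5.2}$$
Fix an outcome for which the conclusions of Theorem 4.2, and those of Lemma 4.1 for each integer $\lambda$, hold eventually. Such outcomes have probability one.

Each of (i) and (iii) implies
$$\Delta_h^+=o(M_h^2).\tag{5.3}$$
Under the first alternative in (5.1), this follows from (4.3) or from (iii), respectively. Under the second, it follows from Lemma 4.1(a).

*Step 1: (iii) implies (ii).* Let $J=\lfloor c_0\min\{\sqrt{D_h},M_h\}\rfloor$. Then $\gamma_J\ge J^2$ and $\Delta_h^+=o(J^2)$. By (5.2), Theorem 4.2 applies with $G=\{b\le\tilde u_h\le1/b\}$.

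The number $\delta$ in (4.5) tends to zero. By (2.3), $\tilde u_h+\delta\varphi$ is therefore a feasible image, and
$$\mathcal I(u_h)\le\mathcal I(\tilde u_h+\delta\varphi)\le\mathcal I(\bar u)+o(1).$$
By (4.3),
$$|A(u_h-\tilde u_h)|^2\le2\Delta_h^-+CD_h\sqrt{\log N}=o(N^2).$$
Lemma 3.1 gives (ii). Since (ii) contains (i), it remains to deduce (iii) from (i).

*Step 2: (i) implies $\Delta_h^-=o(N^2)$.* Suppose that $\Delta_h\le-\eta N^2$ along a subsequence, with $\eta>0$. Both $|y|$ and $|A(1-\tilde u_h)|$ are $O(N)$. By (2.4), the image $(1-\delta)\tilde u_h+\delta$ is then feasible for a small fixed $\delta>0$. Hence $\mathcal I(u_h)\le(1-\delta)\mathcal I(\bar u)$. As $\mathcal I(\bar u)>0$, this contradicts lower semicontinuity.

For the last two steps, assume (i) and suppose that $\Delta_h\ge\eta D_h$ along a subsequence. Put
$$f=u_h-\tilde u_h,\qquad X_h=\Delta_h^{(a+1)/2}/N.$$
Then $\|f\|_1\to0$ and $X_h\ge\eta^{(a+1)/2}$.

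*Step 3: the entropy of the restoration satisfies*
$$\mathcal I(u_h)\le\mathcal I(\bar u)+CX_h.\tag{5.4}$$
We may assume $\mathcal I(u_h)>\mathcal I(\tilde u_h)$. For $0<\tau\le1$, the image $(1-\tau)u_h+\tau\tilde u_h$ then has a smaller value of $\mathcal I$ than $u_h$, so it is infeasible. Thus the constraint is active at $u_h$, which means $\Delta_h=2\langle y,Af\rangle-|Af|^2$. Also, the derivative of $|(1-\tau)Af-y|^2$ at $\tau=0$ is nonnegative. This derivative is
$$2\langle y,Af\rangle-2|Af|^2=\Delta_h-|Af|^2,$$
so $|Af|\le\sqrt{\Delta_h}$.

Take $J=\lceil2C_1\sqrt{\Delta_h}/c_1\rceil$. By (5.3), this is eventually in the range of Theorem 4.2. Apply that theorem to the set $G$ on which both $u_h$ and $\tilde u_h$ lie in $[b,1/b]$, as (5.2) permits. The resulting $\varphi$ satisfies
$$\langle y-Af,A\varphi\rangle\ge c_1\gamma_J-C_1\sqrt{\Delta_h}\,\gamma_J/J\ge c_1\gamma_J/2.$$
Set $\delta=2\Delta_h/(c_1\gamma_J)$, so that $\delta\le CX_h$, and consider
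$$w_\tau=(1-\tau)u_h+\tau\tilde u_h+\tau\delta\varphi.$$
By (2.3), this is an image for small $\tau>0$. The derivative of its squared residual at $\tau=0$ is
$$\Delta_h-|Af|^2-2\delta\langle y-Af,A\varphi\rangle\le-\Delta_h<0.$$
So $w_\tau$ is feasible for small $\tau>0$. Optimality, convexity and (2.3) give
$$\mathcal I(u_h)\le\mathcal I(w_\tau)\le(1-\tau)\mathcal I(u_h)+\tau\mathcal I(\tilde u_h)+C_b\tau\delta,$$
and (5.4) follows.

*Step 4: this much entropy cannot remove the excess.* By (2.4) and (4.2), for every $J$,
$$\Delta_h\le|\Pi_Jy|^2+2\gamma_J\langle g_J,f\rangle.$$
Now choose $J=\lfloor c\sqrt{\Delta_h}\rfloor$, with $c$ so small that Lemma 4.1(a) gives $|\Pi_Jy|^2\le\Delta_h/2$. Eventually $N^{1/(2a+2)}\le J<N/2$, and we obtain
$$X_h\le C\langle g_J,f\rangle.\tag{5.5}$$

Fix an integer $\lambda\ge1$ and put $L_\lambda=\lambda^{-1}\log C_\lambda$. Lemma 4.1(d) gives $\int\exp(\lambda(|g_J|-L_\lambda)^+)\le2$. By (2.1) with $w=1$, every image $u$ satisfies
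$$\int(|g_J|-L_\lambda)^+u\le\frac{\mathcal I(u)+1}\lambda.$$
Apply this to $u_h$ and $\tilde u_h$, and use $|f|\le u_h+\tilde u_h$. With (5.4) and (5.5), we find
$$X_h\le CL_\lambda\|f\|_1+\frac C\lambda(1+X_h),$$
where $C$ does not depend on $\lambda$. Since $X_h$ is bounded away from zero, we can fix $\lambda$ so that the last term is at most $X_h/2$. Then $X_h\le2CL_\lambda\|f\|_1\to0$, a contradiction. □

For Gaussian noise, the theorem becomes an explicit condition on the tolerance. Put
$$t_h=N^2(\epsilon_h^2-\sigma^2\rho_h^2).$$

**Corollary 5.2** *Let the noise be Gaussian.*

*(a) Under the hypotheses of Theorem 5.1, $\|u_h-\bar u\|_1\to0$ in probability if and only if*
$$t_h^+=o(N^2)\qquad\text{and}\qquad\frac{t_h+\eta D_h}{M_h}\to+\infty\quad\text{for every }\eta>0.\tag{5.6}$$

*(b) The same equivalence holds, without (Q1), (Q2) and (5.1), if $\bar u$ is nonconstant, (S) and (Q3) hold, and $D_h\sqrt{\log N}=o(M_h)$.*

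**Proof.** The variable $|y|^2/\sigma^2$ is a sum of independent $\chi^2_1$ variables with weights $|\kappa(j)|^2\le1$. The weights have sum $M_h^2$, and by (3.2) at least $cM_h^2$ of them are at least $1/4$. Hence $\Delta_h$ has mean $-t_h$ and variance of order $M_h^2$, and it is asymptotically normal by Lyapunov's theorem.

Thus (5.6) says exactly that $\Delta_h^-/N^2$ and $\Delta_h^+/D_h$ tend to zero in probability. A sequence converges in probability if and only if every subsequence has a further subsequence converging almost surely to the same limit. So Theorem 5.1 gives (a).

In case (b), the second part of (5.6) reduces to $t_h/M_h\to+\infty$. It is necessary by (4.3) and asymptotic normality. The first part is necessary by Step 2 above. Conversely, (5.6) gives $P\{\Delta_h\le0\}\to1$, and on this event $\mathcal I(u_h)\le\mathcal I(\bar u)$. Now apply (4.3) and Lemma 3.1 along subsequences. □

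**Remark 1.** Consider the classical tolerance, for which $t_h=0$. In the setting of Corollary 5.2(a), it is consistent in probability if and only if $M_h=o(D_h)$. For a square window of side $2d_h+1$, this means
$$d_h\big/N^{(a-1)/(a+1)}\to\infty.$$
For a pillbox blur, the critical width is $N^{1/5}$. If $M_h\sqrt{\log N}=o(D_h)$, then Lemma 4.1(a) and Theorem 5.1 give almost sure convergence for any noise as in (S). Hence the enlargement suggested in [12] is unnecessary when there is enough smoothing.

**Remark 2.** Consider $(P_1)$ with Gaussian noise and a nonconstant $\bar u$. Let $q$ satisfy (Q3) for some $a>1$, which includes rectangular masks and all smooth blurs. By Corollary 5.2(b), consistency in probability holds if and only if
$$\epsilon_h\to\sigma\qquad\text{and}\qquad N(\epsilon_h-\sigma)\to+\infty.$$
For $\epsilon_h=\sigma$, the probability that $(P_1)$ has a solution tends to $1/2$. Indeed, $\Delta_h\le0$ implies feasibility, while (4.3) excludes it when $\Delta_h>CD_h\sqrt{\log N}=o(N)$.

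**Remark 3.** Condition (5.1) leaves out kernels with $M_h^2<D_h\log N$ when they are combined with tolerances a fixed fraction below the noise level. We make no claim in that case.

## 6 Practical Aspects

We finish with a choice of parameters that needs no knowledge of the image. It consists of the classical tolerance and a window of side about $N^{a/(a+1)}$. By Remark 1 of Section 5, this choice is almost surely consistent. Under a source condition it also gives a rate.

**Theorem 6.1** *Let $q$ have order $a$, assume (S), and take $\epsilon_h=\sigma\rho_h$ and $M_h\asymp N^{1/(a+1)}$. Suppose that, for some $1<s\le a$, the function $p=\log\bar u$ is integrable and satisfies*
$$\hat p(j)=|\hat q(j)|^{s/a}w_j\quad(j\ne0),\qquad\sum|w_j|^2\le R^2.\tag{6.1}$$
*Then it is likely that the program is feasible and*
$$\tfrac12\|u_h-\bar u\|_1^2\le\mathrm{KL}(u_h,\bar u)\le C\big(N^{-2s/(s+a+1)}+\|\tilde u_h-\bar u\|_2^2\big).\tag{6.2}$$
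*The constants depend on $\bar u$ only through $s$ and $R$. For $(P_2')$ the last term is zero.*

**Proof.** Since $s>1$, we have $\sum_{j\ne0}|\hat p(j)|\le C$. Together with $\int e^p=1$, this bounds $\bar u$ and $\tilde u_h$ above and away from zero. Put
$$J=\lceil N^{1/(s+a+1)}\rceil,\qquad r=J^{-s},\qquad r_1^2=r^2+\|\tilde u_h-\bar u\|_2^2.$$
Then $\gamma_J\asymp J^2/r$, $J\ge N^{1/(2a+2)}$ and $J=o(M_h)$. We work on the events of Lemma 4.1, with $\lambda=2$, and of Theorem 4.2, with $E=G=\Omega$. There
$$|\Delta_h|\le CM_h\sqrt{\log N}=o(J^2).$$

By (4.5), for large $N$ there is a feasible image $u'=\tilde u_h+\delta\varphi$ with $\delta\le r$ and $|A(u'-\tilde u_h)|\le J$. Since $\mathrm{KL}(u,\bar u)\le\int(u-\bar u)^2/\bar u$, both $\mathrm{KL}(u',\bar u)$ and $\mathrm{KL}(\tilde u_h,\bar u)$ are at most $Cr_1^2$.

Let $H=\mathrm{KL}(u_h,\bar u)$ and $f=u_h-\tilde u_h$. Apply (2.2) with $\zeta=rg_J$ and $w=\bar u$ to both $u_h$ and $\tilde u_h$. By Lemma 4.1(d), this gives $r|\langle g_J,f\rangle|\le H+Cr_1^2$. Inserting it into (2.4) and (4.2) yields
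$$|Af|^2\le J^2+CJ|Af|+C(J/r)^2(H+r_1^2).$$
Consequently,
$$|A(u'-u_h)|\le C(J/r)(\sqrt H+r_1).\tag{6.3}$$

As in [4, 12], we next approximate $p$ from the range of $A^*$. The set $\Lambda=\{j\ne0:|\hat q(j)|\ge J^{-a}\}$ lies in a disc $|j|\le J'$ with $J'\asymp J$. Let $p_\Lambda$ be the part of $p$ with frequencies in $\Lambda$. Let $m$ be the multiplier of $B$, so that $|m|\ge1/2$ on $\Lambda$ by (3.2). Define a real array $z$ by
$$\hat z(j)=N^{-2}\,\hat p(j)\big/\overline{m(j)\hat q(j)}\quad(j\in\Lambda),\qquad\hat z(j)=0\quad(j\notin\Lambda).$$
By (6.1), $|z|\le CN^{-1}J^{a-s}\le Cr^2/J$. Moreover,
$$(A^*z-p_\Lambda)(x)=\langle z,B(q-q_{J'})[x]\rangle.$$
By (Q3), this function is bounded by $C|z|\gamma_J\le CJ^{1-s}$. By (3.1) and duality, its $L^2$-norm is at most $C|z|N^{1-a}\le Cr$. The function $p-\hat p(0)-p_\Lambda$ is also uniformly bounded, and its $L^2$-norm is at most $Rr$. Hence $\zeta=p-\hat p(0)-A^*z$ satisfies $\|\zeta\|_\infty\le C$ and $\|\zeta\|_2\le Cr$.

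Finally, $\mathcal I(u)=\mathrm{KL}(u,\bar u)+\langle p,u\rangle$ and $\mathcal I(u_h)\le\mathcal I(u')$. Using (6.3), and (2.2) with $2\zeta$, we obtain
$$\begin{aligned}H&\le\mathrm{KL}(u',\bar u)+\langle z,A(u'-u_h)\rangle+\langle\zeta,u'-\bar u\rangle-\langle\zeta,u_h-\bar u\rangle\\&\le Cr_1^2+Cr\sqrt H+H/2.\end{aligned}$$
Therefore $H\le Cr_1^2$. □

**Remark 1.** For $(P_2)$ with centred square windows, $|1-\kappa(j)|\le C\min\{1,|j|^2/M_h^2\}$. Since $\bar u=e^p\in H^s$, this gives $\|\tilde u_h-\bar u\|_2\le CM_h^{-\min\{s,2\}}$. If $a\le3$, the last term of (6.2) is then absorbed by the first.

**Remark 2.** Noll's source condition is the case $s=a$ of (6.1), where the first term of (6.2) is $N^{-2a/(2a+1)}=o(N^{-2/3})$. His bound for the squared error contains a term of order $\epsilon_h$. Since $\rho_h(1+\theta_h)\ge c$ for every kernel, conditions (1.1) force $\epsilon_hN^{1/2}\to\infty$.

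**Remark 3.** Let the noise be Gaussian and $|\hat q(j)|\asymp(1+|j|)^{-a}$. Then the $L^1$-rate $N^{-s/(s+a+1)}$ cannot be improved on the class (6.1), by the following standard argument. With $J$ and $r$ as above and $c$ small, all images $1+cr\sum_T\pm\psi_T$ belong to the class. Changing one sign moves the image by order $r/J^2$ in $L^1$. By Lemma 3.4, it moves the mean of the data by only $O(1)$. Assouad's lemma [16, Ch. 2] bounds the worst expected $L^1$-error of every estimator below by a multiple of $r$. In this case $(P_2')$, with a single choice of parameters, attains the minimax rate for every $s\in(1,a]$.
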